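# Comparison-Based Nearest Neighbors from a Tree of Nested Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifshits and Zhang proved that exact nearest neighbor search has an efficient deterministic solution in the combinatorial framework. In this model the data is accessed through a comparison oracle, and the ranks among the $n$ data points and the query satisfy the disorder inequalities with a known constant $D$. We give a shorter proof under the same assumptions. It uses a single greedily built tree. One inclusion between balls and one count of disjoint balls justify both the construction and the search.

The search time remains $O(D^4\log n)$. The preprocessing time drops from $O(D^7n\log^2 n)$ to $O(D^3n\log n)$, the working space is $O(D^2n)$, and the finished tree has at most $3n$ nodes. We also recover the guarantees of Lifshits and Zhang for near-duplicate detection (given a threshold oracle) and for greedy routing.

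## 1 Introduction

**The Combinatorial Framework.** Suppose that the only question we may ask about a dataset is which of two objects is more similar to a third. The answers determine $\mathrm{rank}_x(y)$, the position of $y$ when all objects are listed by similarity to $x$. Goyal, Lifshits and Schütze [4] proposed to assume that ranks obey the triangle inequality up to a factor $D$, the *disorder constant*.

The main theorem of Lifshits and Zhang [9, Theorems 3.1 and 3.2] concerns an $n$-point set $S$ and a query $q$ such that $S\cup\{q\}$ has disorder constant $D$. Given $S$ and $D$, they deterministically build a data structure in time $O(D^7n\log^2 n)$ and space $O(D^5n+Dn\log n)$. It returns the exact nearest neighbor of $q$ in time $O(D^4\log n)$.

**Results.** We prove this theorem with smaller preprocessing and space bounds.

**Main Theorem.** *Let $S$ be a set of $n\ge2$ points and $q\notin S$ a query, accessed through a comparison oracle without ties. Suppose that $S\cup\{q\}$ satisfies the disorder inequalities with constant $D$. Given only $S$ and $D$, a deterministic algorithm builds a tree with at most $3n$ nodes in time $O(D^3n\log n)$ and space $O(D^2n)$. The tree occupies $O(n)$ words. A deterministic search in it returns the exact nearest neighbor of $q$ in time $O(D^4\log n)$.*

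The tree does not depend on $q$, so it serves every query that satisfies the hypothesis. The whole proof is Lemma 2.1 and Section 3. Sections 4 and 5 are not needed for it. They show that the tree also supports the other two applications in [9].

**Technical contribution.** The difficulty in building a net from comparisons is to find the ball around a new center without scanning all of $S$. In [9] this ball is assembled from several balls of the previous layer. That requires a table of nearby centers, called cousins. The table must itself be computed from earlier tables and must tolerate false positives. The search then needs a separate system of navigation pointers. In all there are five data structures and three neighborhood procedures, each with its own correctness proof.

We let radii shrink by a factor $\lambda>2D$, and we let each center keep a ball *one scale larger* than the ball it covers. Then

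$$\text{the ball kept by a child lies inside the ball kept by its parent.}$$

A new ball is therefore selected from a single list. No links within a layer are needed, and every list is exact. The same inclusion shows that a search need only keep $\lambda^4$ nodes per layer, so the tree edges replace the navigation pointers.

### 1.1 Comparisons with related work

**Deterministic search.** To our knowledge, [9] contains the only earlier proof of the theorem. We take from it the greedy combinatorial nets and the idea of counting centers through small disjoint balls. The doubling search of Section 4 and the routing argument of Section 5 also follow [9]. We prove all of these in the form we need. Linear space was left open in [9].

**Randomized search.** The closest work to our search procedure is that of Tschopp and Diggavi [10], see also [11]. They already use layers whose densities differ by a factor $2D$, and they descend by expanding the nodes closest to the query. Their layers are random samples. Their algorithm succeeds with high probability, and its query bound has a factor $\log^2 n$, so it does not give the theorem above. The rank cover tree of Houle and Nett [5] is also randomized and prunes by rank. We use nested balls to construct the layers deterministically, and no probabilistic estimates are needed.

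**Hierarchies of nets.** Descending through nets is the principle behind navigating nets [8] and cover trees [1], both of which use numerical distances. The rank nets of Karbasi, Ioannidis and Massoulié [7] use comparisons, but assume a metric with a doubling measure and known similarity orders. Choosing the ratio of scales to absorb a quasi-triangle constant is classical in the construction of dyadic cubes, where the balls enclosing the cubes are nested as ours are; see Christ [3] and Hytönen and Kairema [6]. Our observation is that this nesting is enough to *compute* combinatorial nets.

## 2 The Combinatorial Framework

Let $|S|=n\ge2$. Put $X=S\cup\{q\}$, or $X=S$ for a problem with no query. Every $x\in X$ orders $X$ by decreasing similarity to $x$, without ties and with $x$ first. We write $\mathrm{rank}_x(y)$ for the number of points of $X$ that precede $y$ in this order. Given $x,y,y'$, the oracle reports which of $y,y'$ comes first for $x$. An oracle call takes unit time, and space is measured in words.

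The *disorder inequalities* require that, for all $x,y,z\in X$,

$$\mathrm{rank}_x(y)\le D(\mathrm{rank}_x(z)+\mathrm{rank}_y(z)),\tag{2.1}$$
$$\mathrm{rank}_x(y)\le D(\mathrm{rank}_x(z)+\mathrm{rank}_z(y)),\tag{2.2}$$
$$\mathrm{rank}_x(y)\le D(\mathrm{rank}_z(x)+\mathrm{rank}_y(z)),\tag{2.3}$$
$$\mathrm{rank}_x(y)\le D(\mathrm{rank}_z(x)+\mathrm{rank}_z(y)).\tag{2.4}$$

They force $D\ge1$ and always hold with $D=n$, so we may assume $1\le D\le n$. The Main Theorem uses only the first two.

For $x\in X$ and an integer $r\ge 1$, let $B(x,r)$ consist of the $r$ points *of $S$* closest to $x$. Here and below, if a set has fewer points than we ask for, we take all of them. Balls around data points do not depend on $q$. Since $X\setminus S$ has at most one point, every $y\in S$ satisfies

$$\mathrm{rank}_x(y)<r\ \Longrightarrow\ y\in B(x,r)\ \Longrightarrow\ \mathrm{rank}_x(y)\le r.\tag{2.5}$$

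Put
$$\lambda=\lfloor 2D\rfloor+1,\qquad B_j(x)=B(x,\lambda^j)\quad(j\ge0).$$

**Lemma 2.1.** (Two steps cost one scale) *Let $x\in X$, $y\in S$ and $j\ge0$.*

*(a) If $y\in B_j(x)$, then $B_j(y)\subseteq B_{j+1}(x)$.*

*(b) If $B_j(x)$ and $B_j(y)$ intersect, then $y\in B_{j+1}(x)$.*

*Proof.* We pass between balls and ranks by (2.5). In (a), inequality (2.2) gives $\mathrm{rank}_x(w)\le 2D\lambda^j<\lambda^{j+1}$ for every $w\in B_j(y)$. In (b), inequality (2.1) with a common point $z$ gives the same bound on $\mathrm{rank}_x(y)$. ∎

The only outside result we use is linear-time selection [2]: the first $r$ of $m$ elements in a total order can be found deterministically, by comparisons, in $O(m)$ time and space.

## 3 Nearest Neighbor Search in the Combinatorial Framework

### 3.1 Data Structure

Let $h=\lceil\log_\lambda n\rceil$. The tree has layers $0,\dots,h$, with the root alone in layer $h$. A node of layer $j$ is a pair $(c,j)$, where $c\in S$ is its *center*. Each node stores its center and its children, and the search needs nothing else.

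During preprocessing, each node also holds a list $L(c,j)$, which will equal $B_{j+1}(c)$. Each point $x\in S$ receives an *owner* in each layer $j$. This will be a node $(c,j)$ with $x\in B_j(c)$.

### 3.2 Algorithms

**Preprocessing Algorithm.**

1. Create a root $(c,h)$ with an arbitrary center. Set $L(c,h)=S$ and make the root the layer-$h$ owner of every point.
2. For $j=h-1,\dots,0$, scan $S$. Whenever the current point $c$ has no layer-$j$ owner:
   - create $(c,j)$ as a child of the layer-$(j+1)$ owner $(p,j+1)$ of $c$;
   - let $L(c,j)$ be the $\lambda^{j+1}$ members of $L(p,j+1)$ closest to $c$;
   - make $(c,j)$ the layer-$j$ owner of the $\lambda^j$ members of $L(c,j)$ closest to $c$, overwriting any earlier owner.

**Nearest Neighbor Search.**

1. Let $Q_h$ consist of the root.
2. For $j=h-1,\dots,0$, sort $Q_{j+1}$ so that centers closer to $q$ come first. List the children of these nodes in that order, stopping once $\lambda^4$ have been listed. Call the result $Q_j$.
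3. Return the center in $Q_0$ closest to $q$.

### 3.3 Analysis

**Lemma 3.1.** (Properties of the tree)

1. (Nesting) *Every list $L(c,j)$ equals $B_{j+1}(c)$. Every $x\in S$ has an owner $(c,j)$ in each layer $j$, and $x\in B_j(c)$. If $(p,j+1)$ is the parent of $(c,j)$, then*
$$c\in B_{j+1}(p)\qquad\text{and}\qquad B_{j+1}(c)\subseteq B_{j+2}(p).\tag{3.1}$$
2. (Packing) *For any $A\subseteq S$, at most $|A|/\lambda^{j-1}$ nodes $(c,j)$ of layer $j$ satisfy $B_{j+1}(c)\subseteq A$.*

*Proof.* 1. The claims about lists and owners hold in layer $h$ because $\lambda^h\ge n$. Assume them for layer $j+1$. The parent $(p,j+1)$ of a new node $(c,j)$ owns $c$, so $c\in B_{j+1}(p)$. Lemma 2.1(a) gives $B_{j+1}(c)\subseteq B_{j+2}(p)=L(p,j+1)$. Hence the two selections return exactly $B_{j+1}(c)$ and $B_j(c)$. Since $c\in B_j(c)$, the scan leaves no point without an owner.

2. For $j=0$, the centers in question are distinct members of $A$, which suffices. Let $j\ge1$. If $(c,j)$ was created before $(c',j)$, then $c'\notin B_j(c)$, as $c'$ still had no owner. By Lemma 2.1(b), the balls $B_{j-1}(c)$ and $B_{j-1}(c')$ are disjoint. Each has $\lambda^{j-1}$ points, because $\lambda^{h-1}<n$. For the nodes in question, these disjoint balls all lie in $A$. ∎

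**Theorem 3.1.** (Preprocessing Analysis) *Under the assumptions of Section 2, preprocessing takes time $O(D^3n\log n)$ and space $O(D^2n)$. The tree has at most $3n$ nodes.*

*Proof.* By packing with $A=S$, layer $j$ has at most $n/\lambda^{j-1}$ nodes. Each takes time $O(\lambda^{j+2})$ to create and holds at most $\lambda^{j+1}$ points. So a layer costs time $O(\lambda^3n)$ and space $O(\lambda^2n)$. There are $O(\log n)$ layers, and we need lists and owners for only two of them at a time. Finally, $\lambda\ge3$, so the number of nodes is at most $n+\sum_{j\ge1}n/\lambda^{j-1}\le3n$. ∎

**Theorem 3.2.** (Search Analysis) *Under the assumptions of Section 2 with $X=S\cup\{q\}$, the search returns the nearest neighbor of $q$ in time $O(D^4\log n)$.*

*Proof.* Since $B_0(c)=\{c\}$, every point of $S$ is a center in layer $0$. Let $a_0$ be the nearest neighbor of $q$, and let $(a_0,0),\dots,(a_h,h)$ be its path to the root. We claim that

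$$a_j\in B_{j+1}(q)\qquad(0\le j\le h).\tag{3.2}$$

This is clear for $j=0$. If it holds for $j<h$, then by (3.1) the point $a_j$ lies in both $B_{j+1}(q)$ and $B_{j+1}(a_{j+1})$. Lemma 2.1(b) gives the claim for $j+1$.

Next we show that the search never loses this path. It starts with $(a_h,h)$. Suppose that $(a_{j+1},j+1)\in Q_{j+1}$, and consider the full list of children, before it is cut off. Let $(c,j)$ appear no later than $(a_j,j)$. The center $p$ of its parent is at least as close to $q$ as $a_{j+1}$ is, so $p\in B_{j+2}(q)$ by (3.2). By (3.1) and Lemma 2.1(a),

$$B_{j+1}(c)\subseteq B_{j+2}(p)\subseteq B_{j+3}(q).$$

By packing, there are at most $\lambda^{j+3}/\lambda^{j-1}=\lambda^4$ such nodes. Thus $(a_j,j)\in Q_j$, and in the end the search returns $a_0$.

Each of the $h$ rounds takes time $O(\lambda^4\log\lambda)$. As $\lambda\le2n+1$, we have $h\log\lambda\le\log n+\log\lambda=O(\log n)$. ∎

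This proves the Main Theorem.

**Remark.** Linear-time selection is not essential. With ordinary sorting in its place, preprocessing takes time $O(D^3n\log^2n)$, which is still within the bound of [9].

## 4 Detecting Near-Duplicates

In this section and the next we retain the lists and owners of all layers, which takes space $O(D^2n\log n)$.

**Lemma 4.1.** (Listing a ball) *After preprocessing, the ball $B(x,r)$ can be listed in time $O(D^2r)$ for any $x\in S$ and any integer $r\ge1$.*

*Proof.* We may assume $r\le n$. Take the least $j\ge0$ with $\lambda^j\ge r$, and let $(c,j)$ own $x$. By Lemmas 3.1 and 2.1(a), $B(x,r)\subseteq B_j(x)\subseteq L(c,j)$. This list has at most $\lambda^2r$ members, and we select the $r$ closest to $x$. ∎

Call two points *near-duplicates* if their similarity exceeds a fixed threshold.

**Theorem 4.1.** (Near-duplicate detection) *Suppose that $S$ satisfies the disorder inequalities with a given constant $D$, and that the oracle can also test whether two points are near-duplicates. Then all $m$ near-duplicate pairs can be found deterministically in time $O(D^3n\log n+D^2m)$.*

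*Proof.* For each $x\in S$, list $B(x,r)$ for $r=2,4,8,\dots$ and test its members. Stop when the ball equals $S$ or contains a point other than $x$ that fails the test. The $m_x$ near-duplicates of $x$ immediately follow $x$ in its order, so all of them have then been found. The last radius is $O(m_x+1)$, so the time spent on $x$ is $O(D^2(m_x+1))$. Sum over $x$ and add the preprocessing time. ∎

## 5 The Visibility Graph

A *greedy walk* towards $q$ moves to the out-neighbor closest to $q$, as long as that neighbor improves on the current point. We build a variant of the visibility graph of [9] with the same guarantees.

Let $k=\lfloor\log_2n\rfloor$. For each $r\in\{1,2,4,\dots,2^{k-1}\}$, form a set $M_r$ by scanning $S$ and adding each point that lies in no ball $B(z,r)$ with $z$ already in $M_r$. For every $z\in M_r$, add an edge to $z$ from each point of $B(z,2\lambda^2r)$.

**Theorem 5.1.** *Suppose that $S\cup\{q\}$ satisfies the disorder inequalities with constant $D$. The graph can be built from $S$ and $D$ in time $O(D^5n\log n)$, and its out-degrees are $O(D^4\log n)$. From any starting point, the greedy walk reaches the nearest neighbor of $q$ in at most $\log_2n$ moves.*

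*Proof.* Fix $r$. For $z\in M_r$, let $K(z)=\{w\in X:\mathrm{rank}_z(w)<r/(2D)\}$. This set has at least $r/(2D)$ points. If $K(z)$ met $K(z')$ for a later $z'\in M_r$, then (2.1) would give $\mathrm{rank}_z(z')<r$, and $z'$ would not have been added. So these sets are disjoint, and $|M_r|=O(Dn/r)$. By Lemma 4.1, each member of $M_r$ costs time $O(D^4r)$. Summing over the $k$ radii gives the time bound.

If $u\in B(z,2\lambda^2r)$ and $w\in K(z)$, then (2.4) gives $\mathrm{rank}_u(w)\le D(2\lambda^2+1)r$. Only $O(D^4)$ of the disjoint sets $K(z)$ fit within this rank of $u$. Hence $u$ has $O(D^4)$ out-edges for each radius.

Let $a$ be the nearest neighbor of $q$, and suppose that the current point $u$ has $\mathrm{rank}_q(u)\le2\lambda r$. Choose $z\in M_r$ with $a\in B(z,r)$. By (2.1) and then (2.4),

$$\mathrm{rank}_q(z)\le D(1+r)\le\lambda r,\qquad \mathrm{rank}_z(u)\le 3D\lambda r<2\lambda^2r.$$

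So $u$ has an edge to $z$. After at most one move the walk is at least as close to $q$ as $z$ is, and its rank is at most $\lambda r$. Every starting point satisfies the supposition for $r=2^{k-1}$, so we may apply this step for $r=2^{k-1},\dots,2,1$ in turn. For $r=1$ we have $z=a$. ∎

## 6 Directions for Further Work

Tschopp and Diggavi [10] prove a lower bound of $\Omega(D\log(n/D^2)+D^2)$ expected comparisons for error-free search, so the right dependence on $D$ is not settled by our bounds. Our tree is static, and we do not address the question of insertions and deletions raised in [9]. It would also be interesting to build the tree within the same time bound using only $O(n)$ working space.
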